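# Exact Iteration and Stochastic First-order Oracle Complexities of Stochastic Gradient Descent for Smooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical batch size of stochastic gradient descent (SGD) minimizes its stochastic first-order oracle (SFO) complexity. Imaizumi and Iiduka estimated it by minimizing upper bounds on the complexity. We study the worst case itself, for $L$-smooth nonconvex functions and bounded variance. For every constant learning rate in $[1/L,2/L)$, every batch size, and every number of iterations, we obtain the worst-case squared gradient norm in closed form. It is a noise floor plus the worst case of deterministic gradient descent. Below $1/L$, the same formula is accurate to a factor of $39/38$ but is not exact: any positive variance slows convergence to the rate given by the descent lemma. The sharp asymptotic constant therefore jumps by a factor of $3/2$ at $1/L$. For learning rates decaying like $k^{-a}$, we determine the critical batch size and both complexities with their leading constants. In particular, the SFO bounds $O(\epsilon^{-2/a})$ for $a<1/2$ and $O(\epsilon^{-6})$ for $a=1/2$ are replaced by exact asymptotics of orders $\epsilon^{-4}$ and $\epsilon^{-4}\log(1/\epsilon)$.

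## 1 Introduction

### 1.1 Background

SGD with a tuned learning rate finds an $\epsilon$-stationary point of a smooth nonconvex function with $O(\epsilon^{-4})$ stochastic gradients [2], and this order is optimal [4]. The lower bound of Drori and Shamir [5] matches the tuned upper bound on the squared gradient norm asymptotically up to a factor of $2\sqrt2$.

Exact results are available in two neighboring settings. For deterministic gradient descent on nonconvex functions, interpolation inequalities [6] led to sharp rates [7], which Rotaru, Glineur, and Patrinos [8] completed for all constant learning rates in $(0,2/L)$. For SGD on convex functions, Rubbens, Colla, and Hendrickx [9] and Hu and Ouyang [11] developed semidefinite formulations, and Grimmer and Shen [10] found the worst-case final objective gap in closed form. We know of no corresponding formula for SGD on $L$-smooth nonconvex functions.

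### 1.2 Motivation

Experiments show that increasing the batch size $b$ has diminishing returns beyond a critical value [3]. To explain this, Imaizumi and Iiduka [1] started from bounds such as
$$\min_{0\le k<K}\mathbb E\|\nabla f(\theta_k)\|^2\le \frac{C_1}{K}+\frac{C_2}{b}\tag{1}$$
for a constant learning rate. They solved for the number of iterations $K$ and minimized $Kb$. Their main result [1, Theorem 3.4] lists the resulting complexities for one constant and three decaying learning rates.

A minimizer of an upper bound need not minimize the complexity. Matching bounds up to unspecified factors do not locate the minimizer either. We therefore seek the worst case with its constants.

### 1.3 Contribution

Let $\alpha$ be the initial learning rate, and let $\Delta_0$ and $\sigma^2$ bound the initial objective gap and the variance. Throughout, we write
$$h:=L\alpha,\quad D:=L\Delta_0,\quad C_1:=\frac{2D}{h(2-h)},\quad C_2:=\frac{h\sigma^2}{2-h},\quad \nu:=\frac{C_2}{b}.$$

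#### 1.3.1 Worst-case value of the performance measure

Let $W_K$ be the supremum of the left side of (1), and let $2D/R_{K-1}$ be the corresponding value for gradient descent, given in (2). Table 1 compares $W_K$ with
$$\Phi_K:=\nu+\frac{2D-\nu}{R_{K-1}}.$$
For $h\ge1$, noise and nonconvexity contribute separately. For $h<1$, they interact, and the improvement over the descent lemma established in [7, 8] disappears as $K\to\infty$.

**Table 1.** Constant learning rates, with $0<\nu<2D$ (Theorem 3.1).

| Learning rate | For all $K$ | $\lim_{K\to\infty}K(W_K-\nu)$ |
|---|---|---|
| $0<h<1$ | $\Phi_K\le W_K\le\frac{39}{38}\Phi_K$ | $\frac{2D-\nu}{h(2-h)}$ |
| $1\le h<2$ | $W_K=\Phi_K$ | $\frac{2}{2+h}\cdot\frac{2D-\nu}{h(2-h)}$ |

#### 1.3.2 Critical batch size

For a constant rate with $h\ge1$, we prove that the value $2C_2/\epsilon^2$ proposed in [1] is asymptotically the true critical batch size. For decay exponents $a\le1/2$, the true value has a different order from the one in [1].

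#### 1.3.3 Iteration and SFO complexities

Table 2 summarizes the comparison. As upper bounds, the orders for decaying rates can also be obtained from the standard descent inequality [2] by optimizing $b$. Our contribution for these rates is the exact constants, with matching lower bounds over all batch sizes.

**Table 2.** Critical batch size $b^\star$ and minimal SFO complexity $\mathcal N^\star$ as $\epsilon\to0$ (Theorems 3.3 and 3.4, where $z_a$ is defined).

| Learning rate | $b^\star$ in [1] | SFO bound in [1] | True $b^\star$ | True $\mathcal N^\star$ |
|---|---|---|---|---|
| Constant, $h\ge1$ | $\frac{2C_2}{\epsilon^2}$ | $\frac{4C_1C_2}{\epsilon^4}$ | $\sim\frac{2C_2}{\epsilon^2}$ | $\sim\frac{2}{2+h}\frac{4C_1C_2}{\epsilon^4}$ |
| Constant, $h<1$ | $\frac{2C_2}{\epsilon^2}$ | $\frac{4C_1C_2}{\epsilon^4}$ | in $[1.6,2.6]\frac{C_2}{\epsilon^2}$ | within $5.4\%$ of $\frac{4-2h}{4-h}\frac{4C_1C_2}{\epsilon^4}$ |
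| $a<\frac12$ | $\Theta(1)$ | $O(\epsilon^{-2/a})$ | $\Theta(\epsilon^{-\frac{2(1-2a)}{1-a}})$ | $\sim\frac{D\sigma^2}{2z_a(1-z_a)\epsilon^4}$ |
| $a=\frac12$ | $\Theta(\epsilon^{-2})$ | $O(\epsilon^{-6})$ | $\Theta(\log\frac1\epsilon)$ | $\sim\frac{D\sigma^2}{\epsilon^4}\log\frac1\epsilon$ |
| $a>\frac12$ | $\Theta(1)$ | $O(\epsilon^{-\frac2{1-a}})$ | $\Theta(1)$ | same order, exact constant |

The proofs build on several earlier ideas. Inequalities between iterates two steps apart are central to [8]. Comparing different branches of a run, and realizing prescribed data on a tree, are developed for convex functions in [9, 11]. The bump function in Appendix A.3 is adapted from [5]. Moreau envelopes serve as potentials for SGD in [12] and, more recently, in [10, 13]. The main new steps are the stochastic two-step inequality in Lemma A.2(iii) and the construction for Theorem 3.1(iii).

## 2 Nonconvex Optimization and SGD

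### 2.1 Notation and deterministic gradient descent

We write $[0:N]:=\{0,\dots,N\}$ and $[x]_+:=\max\{x,0\}$. The notation $x\sim y$ means $x/y\to1$. Put $R_0:=1$ and, for $N\ge1$,
$$R_N:=\begin{cases}1+\frac{h(4-h)}2N,&0<h\le1,\\[2pt] 1+\frac{h(4-h^2)}2N,&1\le h\le\sqrt3,\\[2pt] \min\Big\{(h-1)^{-2N},\ 1+\frac{h(4-h^2)}2\sum_{k=1}^N\min\{1,s_k\}\Big\},&\sqrt3<h<2,\end{cases}\tag{2}$$
where $s_k:=\frac12\{(h+1)^{-2k}+(h-1)^{-2k}\}$. We use the following tightness result, which is the case $\mu=-L$ of [8, Theorem 2.4 and Section 5].

**(GD)** For all $h\in(0,2)$, $N\ge0$, and $\Delta>0$, there are an $L$-smooth function and an initial point with objective gap at most $\Delta$ on which gradient descent with learning rate $h/L$ satisfies $\min_{k\in[0:N]}\|\nabla f(\theta_k)\|^2=2L\Delta/R_N$.

### 2.2 SGD

#### 2.2.1 Conditions and algorithm

Fix $L,\Delta_0,\sigma>0$. An *instance* consists of a dimension $d$, a function $f\colon\mathbb R^d\to\mathbb R$, a point $\theta_0$, and an oracle $\mathsf G$. We assume the following.

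- **(C1)** $\nabla f$ is $L$-Lipschitz, and $f(\theta_0)-f_\star\le\Delta_0$, where $f_\star:=\inf f$.
- **(C2)** For all $\theta$, $\mathbb E_\xi[\mathsf G_\xi(\theta)]=\nabla f(\theta)$ and $\mathbb E_\xi\|\mathsf G_\xi(\theta)-\nabla f(\theta)\|^2\le\sigma^2$.
- **(C3)** SGD draws independent samples $\xi_{k,i}$ and sets $\theta_{k+1}=\theta_k-\frac{\alpha_k}{b}\sum_{i=1}^b\mathsf G_{\xi_{k,i}}(\theta_k)$.

This is the oracle model of [1], except that we do not cap the integer $b\ge1$ by the size of a data set. Define
$$W_K:=\sup_{\text{instances}}\ \min_{k\in[0:K-1]}\mathbb E\|\nabla f(\theta_k)\|^2,\qquad \mathcal K_\epsilon(b):=\inf\{K\colon W_K\le\epsilon^2\},\qquad \mathcal N_\epsilon(b):=b\,\mathcal K_\epsilon(b).$$
A *critical batch size* $b^\star$ is any minimizer of $\mathcal N_\epsilon$.

Using the criterion $\min_k\mathbb E\|\nabla f(\theta_k)\|\le\epsilon$ gives the same complexities. One direction is Jensen's inequality. For the other, replace $f$ by $\frac1m\sum_{i=1}^mf(\sqrt m\,\theta^i)$, with independent oracles in the $m$ blocks. This preserves (C1)–(C3). As $m\to\infty$, the squared gradient norm at step $k$ converges in probability to $\mathbb E\|\nabla f(\theta_k)\|^2$.

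#### 2.2.2 Learning rates

Put $h_k:=L\alpha_k$, and fix $h\in(0,2)$ and an integer $T\ge1$. We consider the four cases of [1].

- **(Constant)** $h_k=h$.
- **(Decay 1–3)** $h_k=h(\lfloor k/T\rfloor+1)^{-a}$, with $a\in(0,\frac12)$, $a=\frac12$, and $a\in(\frac12,1)$, respectively. Here we put $A:=hT^a$.

## 3 Our Results

All proofs are in the Appendix.

### 3.1 Worst-case squared norm of the full gradient

**Theorem 3.1 (Worst-case squared gradient norm).** *Consider (Constant). If $\nu\ge2D$, then $W_K=2D$. If $\nu<2D$, the following hold.*

*(i) For $1\le h<2$ and all $K\ge1$,*
$$W_K=\Phi_K=\nu+\frac{2D-\nu}{R_{K-1}}.$$

*(ii) For $0<h<1$ and all $K\ge1$,*
$$\Phi_K\le W_K\le\frac{\Phi_K}{1-\delta_h},\qquad \delta_h:=\frac{h(1-h)}{2(2-h)(4-h)}<\frac1{39}.$$

*(iii) We have*
$$\lim_{K\to\infty}K(W_K-\nu)=\frac{2D-\nu}{h(2-h)}\times\begin{cases}1,&0<h<1,\\ \frac2{2+h},&1\le h<2.\end{cases}$$

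For $h<1$, part (iii) shows that $W_K>\Phi_K$ for all large $K$. Letting $b\to\infty$ in (iii) also shows that $C_1$ cannot be decreased in (1). This is so even though $C_1$ is not sharp without noise.

### 3.2 Number of iterations needed for an $\epsilon$-approximation

For (Constant), define
$$K(b,\epsilon):=\min\Big\{K\colon R_{K-1}\ge\frac{2D-\nu}{\epsilon^2-\nu}\Big\}\quad\text{if }\nu<\epsilon^2,$$
and $K(b,\epsilon):=\infty$ otherwise. For a general schedule, define
$$e_k:=h_k(2-h_k)\epsilon^2-\frac{h_k^2\sigma^2}{b},\qquad Q_K:=\sum_{k<K}[-e_k]_+,$$
$$\Psi_K:=\frac12\sum_{k<K}[e_k]_+-\frac14Q_K,\qquad S_K:=\sum_{k<K}h_k^2.$$

**Theorem 3.2 (Number of iterations).** *Let $\epsilon^2<2D$.*

*(i) For (Constant), $\mathcal K_\epsilon(b)=K(b,\epsilon)$ if $h\ge1$, and $K(b,\epsilon)\le\mathcal K_\epsilon(b)\le K(b,\epsilon\sqrt{1-\delta_h})$ if $h<1$.*

*(ii) For every nonincreasing sequence $(h_k)\subset(0,2)$ and every $K\ge1$,*
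$$\Psi_K>D+\epsilon\sqrt{Q_K}\ \Longrightarrow\ \mathcal K_\epsilon(b)\le K,\tag{3}$$
$$\tfrac32\epsilon^2+\big[\Psi_K+\tfrac12\epsilon^2S_K\big]_+<D\ \Longrightarrow\ \mathcal K_\epsilon(b)>K.\tag{4}$$

For example, if $1\le h\le\sqrt3$ and $b>C_2/\epsilon^2$, then
$$\mathcal K_\epsilon(b)=1+\left\lceil\frac{2(2D-\epsilon^2)\,b}{h(4-h^2)(\epsilon^2b-C_2)}\right\rceil.$$
The descent lemma gives every $e_k$ the weight $1/2$. Part (ii) shows that the steps dominated by noise, for which $e_k<0$, should have weight $1/4$.

### 3.3 Batch size minimizing the SFO complexity

For (Decay 1), let $z_a$ be the unique root in $(0,1)$ of
$$z^{1/a-1}-4(1-a)z+2(1-2a)=0.\tag{5}$$
For (Decay 3), let $\kappa:=\frac{\sigma^2}{4D}\sum_{k=0}^\infty h_k^2$.

**Theorem 3.3 (Critical batch size).** *As $\epsilon\to0$, every choice of critical batch size satisfies*
$$b^\star\sim\begin{cases}\dfrac{2C_2}{\epsilon^2}&\text{(Constant), }h\ge1,\\[8pt] \dfrac{A\sigma^2}{2z_a\epsilon^2}\Big(\dfrac{A(1-z_a)\epsilon^2}{D}\Big)^{\frac a{1-a}}&\text{(Decay 1)},\\[8pt] \dfrac{A^2\sigma^2}{D}\log\dfrac1\epsilon&\text{(Decay 2)}.\end{cases}$$
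*The following also hold for all sufficiently small $\epsilon$.*

- *For (Constant) with $h<1$, $1.6\le\epsilon^2b^\star/C_2\le2.6$.*
- *For (Decay 3), $b^\star$ minimizes $b(1+\kappa/b)^{1/(1-a)}$ over the positive integers. In particular, it is the floor or the ceiling of $a\kappa/(1-a)$.*

### 3.4 Iteration and SFO complexities of SGD

**Theorem 3.4 (Iteration and SFO complexities).** *As $\epsilon\to0$, componentwise,*
$$(\mathcal K_\epsilon(b^\star),\mathcal N_\epsilon(b^\star))\sim\begin{cases}\Big(\dfrac{8D}{h(4-h^2)\epsilon^2},\ \dfrac{16D\sigma^2}{(2+h)(2-h)^2\epsilon^4}\Big)&\text{(Constant), }h\ge1,\\[8pt] \Big(\Big(\dfrac{D}{A(1-z_a)\epsilon^2}\Big)^{\frac1{1-a}},\ \dfrac{D\sigma^2}{2z_a(1-z_a)\epsilon^4}\Big)&\text{(Decay 1)},\\[8pt] \Big(\dfrac{D^2}{A^2\epsilon^4},\ \dfrac{D\sigma^2}{\epsilon^4}\log\dfrac1\epsilon\Big)&\text{(Decay 2)},\\[8pt] \Big(\dfrac{(1-a)D}{A\epsilon^2}\Big(1+\dfrac\kappa{b^\star}\Big)\Big)^{\frac1{1-a}}\,(1,\ b^\star)&\text{(Decay 3)}.\end{cases}$$
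*For (Constant) with $h<1$, we have $\mathcal K_\epsilon(b^\star)=\Theta(\epsilon^{-2})$ and*
$$1-o(1)\le\frac{(4-h)(2-h)\epsilon^4}{16D\sigma^2}\,\mathcal N_\epsilon(b^\star)\le(1-\delta_h)^{-2}+o(1),$$
*where $(1-\delta_h)^{-2}<1.054$.*

The experiments in [1] use $a=1/4$ for (Decay 1). In that case (5) reads $z^3-3z+1=0$, so $z_a\approx0.347$. The SFO complexity is asymptotically about $2.21\,L\Delta_0\sigma^2\epsilon^{-4}$, whereas the bound in [1] is $O(\epsilon^{-8})$.

## 4 Conclusion and future work

We determined the worst case of nonconvex SGD exactly for constant learning rates in $[1/L,2/L)$. We also found the sharp rate of approach to the noise floor for all constant rates in $(0,2/L)$, and the asymptotically exact complexities for polynomial decay.

Two limitations remain. For constant rates below $1/L$, the leading constant of the SFO complexity is determined only to within $5.4\%$. In addition, the lower bounds based on Lemma A.3 use very high dimensions, and we do not know whether the jump at $1/L$ occurs in a fixed dimension.

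## Appendix A

Substitute $x=L\theta$ and replace $f$ by $x\mapsto Lf(x/L)$. This leaves the gradients unchanged. We may therefore assume that $f$ is $1$-smooth, the initial gap is at most $D$, and the learning rates are $h_k$. For a run of SGD, we write $N:=K-1$, $g_k:=\nabla f(x_k)$, and $G_k:=\mathbb E\|g_k\|^2$. The iterates are square integrable by induction.

### A.1 Lemmas

For a triple $\mathbf x=(x,g,v)$ consisting of a point, a gradient, and a value, put
$$p:=\tfrac12(x+g),\qquad q:=x-g,\qquad \chi:=\tfrac12\|x\|^2-v-\tfrac14\|q\|^2.$$
For two triples, define
$$\begin{aligned}I(\mathbf x,\mathbf x')&:=v'-v+\tfrac12\langle g+g',x-x'\rangle+\tfrac14\|x-x'\|^2-\tfrac14\|g-g'\|^2\\&=\chi-\chi'-\langle q',p-p'\rangle.\end{aligned}\tag{6}$$
The second expression gives
$$I(\mathbf x,\mathbf x'')=I(\mathbf x,\mathbf x')+I(\mathbf x',\mathbf x'')+\langle q'-q'',p-p'\rangle.\tag{7}$$

**Lemma A.1** ([5, 6]). *Any two triples $(x,\nabla f(x),f(x))$ of a $1$-smooth function satisfy $I\ge0$. Conversely, suppose that $I\ge0$ for all ordered pairs in a finite family $(x_i,g_i,v_i)$. Then the family is interpolated by a $1$-smooth function bounded below by $v_\star:=\min_i(v_i-\frac12\|g_i\|^2)$.*

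*Proof.* A function $f$ is $1$-smooth exactly when $\frac12\|\cdot\|^2-f$ is convex and $2$-smooth. The inequalities $I\ge0$ are the necessary and sufficient interpolation conditions for the latter function [6, Theorem 4].

It remains to arrange the lower bound. Let $f$ be any $1$-smooth interpolant, and put $P_i(x):=v_i+\langle g_i,x-x_i\rangle+\frac12\|x-x_i\|^2$. Let $Z$ be the closed convex envelope of $\min_iP_i+\frac12\|\cdot\|^2$. Its conjugate is a maximum of $\frac12$-strongly convex functions, so $Z$ is $2$-smooth. Hence $\hat f:=Z-\frac12\|\cdot\|^2$ is $1$-smooth. Both $f+\frac12\|\cdot\|^2$ and $v_\star+\frac12\|\cdot\|^2$ are convex minorants of $\min_iP_i+\frac12\|\cdot\|^2$. Thus $\max\{f,v_\star\}\le\hat f\le P_i$ for all $i$, and $\hat f$ is the required interpolant. ∎

The next lemma concerns (Constant). For random vectors, write $(u,w):=\mathbb E\langle u,w\rangle$ and $|u|^2:=(u,u)$. Let $\mathbf x_k$ be the triple at $x_k$, and define $\zeta_k$ by $x_{k+1}=x_k-hg_k-\zeta_k$. Then $\zeta_k$ has conditional mean zero and $|\zeta_k|^2\le h(2-h)\nu$. With $w_k:=q_k-q_{k+1}$ and $u_k:=p_k-p_{k+1}$, we have
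$$g_{k+1}=(1-h)g_k-\zeta_k+w_k,\qquad u_k=hg_k+\zeta_k-\tfrac12w_k.\tag{8}$$
Put $n_k:=|w_k|^2$, $z_k:=(\zeta_k,w_k)$, and
$$\begin{aligned}E_k&:=G_{k+1}-(1-h)^2G_k-|\zeta_k|^2\\&=2(1-h)(g_k,w_k)-2z_k+n_k=2(g_{k+1},w_k)-n_k.\end{aligned}\tag{9}$$
In particular,
$$E_k\ge(G_{k+1}-\nu)-(1-h)^2(G_k-\nu).\tag{10}$$
Finally, put
$$X_k:=n_k-hE_k,\qquad F_k:=\mathbb E I(\mathbf x_{k+1},\mathbf x_k)\ge0,\qquad V_k:=\mathbb Ef(x_k)-f_\star-\tfrac12G_k\ge0.$$

**Lemma A.2.** *For all $k$, the following hold.*

*(i) $V_k-V_{k+1}=\frac12E_k+\frac14n_k+F_k$ and $z_k\ge0$.*

*(ii) If $h\ge1$, then $X_k\ge0$.*

*(iii) If $\sqrt3\le h<2$, then*
$$hE_{k+1}-h(1+h)^2E_k\le\big(h(2+h)-\tfrac1{11}\big)X_k+\tfrac1{11}X_{k+1}+6(F_k+F_{k+1}).\tag{11}$$
*This inequality also holds with $(E_{k+1},X_{k+1},F_{k+1})$ replaced by $(0,0,V_{k+1})$.*

*Proof.* We omit the index $k$ and mark the index $k+1$ by a prime.

(i) Put $s:=x-x'$. Since $g'-g=w-s$, formula (6) gives
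$$f(x)-f(x')=\tfrac12\|g\|^2-\tfrac12\|g-s\|^2+\tfrac14\|w\|^2+I(\mathbf x',\mathbf x).$$
Taking expectations proves the identity.

Let $\tilde w$ and $\tilde u=\zeta-\frac12\tilde w$ be $w$ and $u$ minus their conditional means given $x_0,\dots,x_k$. Let $\hat{\mathbf x}$ be the triple obtained by one step from $x_k$ with an independent batch. It has the same law as $\mathbf x'$. The conditional mean of $\hat p-p'$, given the original run, is $\tilde u$. Therefore,
$$0\le\mathbb EI(\hat{\mathbf x},\mathbf x')=-(q',\tilde u)=(\tilde w,\tilde u)=z-\tfrac12|\tilde w|^2.$$

(ii) Put $\gamma:=h-1\ge0$ and $B_k:=\mathbb EI(\mathbf x_k,\mathbf x_{k+1})\ge0$. By (7) and (8),
$$F+B=(u,w)=h(g,w)+z-\tfrac12n.$$
Hence (9) gives $X=2\gamma(F+B)+2z\ge0$.

(iii) By (7), the following three quantities are nonnegative:
$$\begin{aligned}H&:=\mathbb EI(\mathbf x_{k+2},\mathbf x_k)=F+F'+(w,u'),\\ J&:=\mathbb EI(\mathbf x_k,\mathbf x_{k+2})=B+B'+(w',u),\\ C&:=\mathbb EI(\hat{\mathbf x},\mathbf x_{k+2})=B'+(\tilde w+w',\zeta-\tfrac12\tilde w).\end{aligned}$$
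Put $r:=w'-(1+h)w$. Since $(w,\zeta')=0$, formulas (8) and (9) give $2H=2(F+F')+h(E+n)-(w,w')$. Thus
$$(w,r)\le2(F+F')-X.\tag{12}$$
Next, (8), (9), and the proof of (ii) give
$$\gamma u+\zeta=-hg'+\tfrac{1+h}2w,\qquad 2(\gamma B+z)=X-2\gamma F,\qquad B'-(g',w')=-\tfrac12E'-F'.$$
It follows that
$$0\le2(\gamma J+C)=X-hE'-2\gamma F-2hF'+(1+h)(w,w')-(\tilde w,\tilde w+w').$$
Here $(\tilde w,\tilde w+w')=(2+h)|\tilde w|^2+(\tilde w,r)\ge-\frac1{12}|r|^2$. Consequently, $Z:=hE'-(1+h)^2n$ satisfies
$$Z\le X+(1+h)(w,r)+\tfrac1{12}|r|^2.$$
Substitute $|r|^2=X'+Z-2(1+h)(w,r)$ and then use (12). This yields
$$\begin{aligned}11Z&\le12X+X'+10(1+h)(w,r)\\&\le(2-10h)X+X'+20(1+h)(F+F')\\&\le-12X+X'+66(F+F').\end{aligned}$$
Since $n=X+hE$, this is (11).

For the last assertion, (i) and $V\ge0$ give $-E\le\frac12n+2(F+V')$. Therefore,
$$-h(1+h)^2E-\big(h(2+h)-\tfrac1{11}\big)X=-\tfrac{12h}{11}E-\big(h(2+h)-\tfrac1{11}\big)n\le6(F+V').\qquad∎$$

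The last lemma turns one reference path into an instance for mini-batch SGD. It is a version of the tree constructions in [5, 11].

**Lemma A.3.** *Let $\mathcal H_0\oplus\dots\oplus\mathcal H_N$ be an orthogonal sum of Hilbert spaces, and let $\Pi_t$ be the projection onto $\mathcal H_0\oplus\dots\oplus\mathcal H_t$. Suppose that triples $\mathbf x_k=(x_k,g_k,v_k)$, $k\in[0:N]$, satisfy the following.*

*(a) $x_k$ and $g_k$ lie in the range of $\Pi_k$. For $k<N$, the vector $\zeta_k:=x_k-h_kg_k-x_{k+1}$ lies in $\mathcal H_{k+1}$ and has norm $h_k\sigma/\sqrt b$.*

*(b) $I^t_{ij}:=\chi_i-\chi_j+\langle q_j,p_j-\Pi_tp_i\rangle\ge0$ whenever $0\le t\le\min\{i,j\}$.*

*(c) $v_0-v_k+\frac12\|g_k\|^2\le D$ for all $k$.*

*Then $W_{N+1}\ge\min_k\|g_k\|^2$.*

Note that $I^t_{ij}$ is the value of $I(\mathbf x_i,\mathbf x_j)$ after the components of $\mathbf x_j$ in the spaces $\mathcal H_m$, $m>t$, have been moved to orthogonal copies of those spaces.

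*Proof.* Only finitely many vectors are involved, so we may assume that each $\mathcal H_m$ is finite dimensional. Fix an integer $M>b$. A node of depth $k\le N$ is a sequence $\mathbf n=(J_1,\dots,J_k)$ of $b$-element subsets of $\{1,\dots,M\}$. For each node $\mathbf n$ of depth $k<N$ and each $l\le M$, let $\iota_{\mathbf n,l}$ map $\mathcal H_{k+1}$ isometrically onto a new copy of it. All copies are orthogonal to each other and to $\mathcal H_0$.

For a node $\mathbf n$ of depth $k$, define an isometry $U_{\mathbf n}$ on the range of $\Pi_k$. It is the identity on $\mathcal H_0$ and equals $b^{-1/2}\sum_{l\in J_m}\iota_{(J_1,\dots,J_{m-1}),l}$ on $\mathcal H_m$, for $1\le m\le k$. Attach the triple $(U_{\mathbf n}x_k,U_{\mathbf n}g_k,v_k)$ to $\mathbf n$. Distinct nodes have distinct points, because the deepest nonzero components identify the parent and $J_k$.

Consider two nodes of depths $i$ and $j$ whose last common ancestor has depth $t$. If $t=\min\{i,j\}$, their value of $I$ is $I^t_{ij}$. Otherwise it is $(1-o)I^t_{ij}+oI^{t+1}_{ij}$, where $o:=|J_{t+1}\cap J'_{t+1}|/b\in[0,1]$. By (b), (c), and Lemma A.1, all these triples come from one $1$-smooth $f$ with initial gap at most $D$.

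We now define the oracle. At the point of a node $\mathbf n$ of depth $k<N$, put $\mathbf e_l:=\iota_{\mathbf n,l}\zeta_k/\|\zeta_k\|$ and $\pi:=M^{-1/2}$. Let the oracle error be $\sigma\mathbf e_l$ with probability $(1-\pi)/M$ for each $l$, and $-\frac{(1-\pi)\sigma}{\pi M}\sum_l\mathbf e_l$ with probability $\pi$. Its mean is zero, and its second moment is $\sigma^2\{1-\pi+\pi(1-\pi)^2\}\le\sigma^2$. At all other points, let the oracle be exact.

If the $b$ errors in a batch are distinct vectors $\sigma\mathbf e_l$, then (a) shows that SGD moves to a child of $\mathbf n$. This happens at all $N$ steps with probability at least $1-N(b\pi+b^2/M)$. On that event, the gradient norm at step $k$ is $\|g_k\|$. Let $M\to\infty$. ∎

### A.2 Proof of Theorem 3.1

**The lower bound $W_K\ge\Phi_K$.** On the function $y^2/2$ with oracle errors $\pm\sigma$, we have
$$\mathbb Ey_{k+1}^2-\nu=(1-h)^2(\mathbb Ey_k^2-\nu).$$
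If $\nu\ge2D$, starting at $y_0=\sqrt{2D}$ gives $W_K\ge2D$. Equality follows from $G_0\le2D$. If $\nu<2D$, start at $y_0=\sqrt\nu$ and add, in separate noiseless coordinates, the function from (GD) with gap $D-\nu/2$. This gives $W_K\ge\Phi_K$.

**Upper bound in (i).** Put $\gamma:=h-1$. Lemma A.2(i) gives
$$D\ge\tfrac12G_0+V_0=\tfrac12G_0+\sum_{k<N}\Big(\tfrac{2+h}4E_k+\tfrac14X_k+F_k\Big)+V_N.\tag{13}$$
Let $t_k:=0$ if $h\le\sqrt3$, and $t_k:=[1-s_k]_+$ if $h>\sqrt3$. Define
$$c_{-1}:=\tfrac12,\qquad c_k:=\frac{2+h}4+\frac{t_k-(1+h)^2t_{k+1}}{4h}\quad(k\ge0).$$
We claim that
$$c_k>0,\qquad c_{k-1}\ge\gamma^2c_k,\qquad D\ge\tfrac12G_0+\sum_{k<N}c_kE_k.\tag{14}$$
For $h\le\sqrt3$, this follows from (13), Lemma A.2(ii), and $c_{-1}-\gamma^2c_0=h(3-h^2)/4$.

Let $h>\sqrt3$. The sequence $(s_k)$ is convex, starts at $s_0=1$, and tends to infinity. Hence $\{k\colon s_k\le1\}=[0:k_0]$ for some $k_0$. The identity $(1+h)^2s_{k+1}-s_k=2h\gamma^{-2k-2}$ gives
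$$c_k=\tfrac12\gamma^{-2k-2}\ \ (k<k_0),\qquad \tfrac{2+h}4\le c_{k_0}\le\tfrac12\gamma^{-2k_0-2},\qquad c_k=\tfrac{2+h}4\ \ (k>k_0).$$
This proves the first two claims in (14). It also gives $c_k\ge\frac12$, that is, $(1+h)^2t_{k+1}\le h^2+t_k$. By induction, $t_k\le h/(2+h)$. Thus
$$0\le\mu_k:=\frac{t_{k+1}}{4h^2}\le\frac1{4h(2+h)}\le\frac1{12}.$$
Multiply (11) by $\mu_k$ and sum over $k<N$, using the last assertion of Lemma A.2(iii) at $k=N-1$. On the right, each $X_k$ receives weight at most $\frac14$, while each $F_k$ and $V_N$ receive weight at most $1$. Hence
$$\sum_{k<N}\Big(c_k-\tfrac{2+h}4\Big)E_k\le\sum_{k<N}\Big(\tfrac14X_k+F_k\Big)+V_N.$$
Together with (13), this proves (14).

Put $\lambda_k:=c_{k-1}-\gamma^2c_k\ge0$ for $k<N$, and $\lambda_N:=c_{N-1}$. By (10) and (14),
$$2D-\nu\ge2\sum_{k=0}^N\lambda_k(G_k-\nu)\ge R\,\big(\min_{k\le N}G_k-\nu\big),$$
where
$$R:=2\sum_{k=0}^N\lambda_k=1+2h(2-h)\sum_{k<N}c_k.$$
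If $t_N=0$, then $\sum_{k<N}c_k=\frac{2+h}4\sum_{k=1}^N(1-t_k)$. If $t_N>0$, then $N\le k_0$ and $R=\gamma^{-2N}$. In both cases $R\ge R_N$, so $W_K\le\Phi_K$.

**Upper bound in (ii).** Put $\beta:=1-h\in(0,1)$. By (9), $z_k\ge0$, and Young's inequality,
$$E_k\le\frac{\beta h}2G_k+\frac{2-h}hn_k.$$
Lemma A.2(i) therefore gives $V_k-V_{k+1}\ge cE_k-c'G_k$, where $c:=\frac{4-h}{4(2-h)}$ and $c':=\frac{\beta h^2}{8(2-h)}$. By (10),
$$D-\frac\nu2\ge\frac{G_0-\nu}2+\sum_{k<N}\big\{c(G_{k+1}-\nu)-c\beta^2(G_k-\nu)-c'G_k\big\}.$$
Every $G_k$ has a nonnegative coefficient, because $c\beta^2+c'=\beta(4-3h)/8\le\frac12\le c$. With $G:=\min_{k\le N}G_k$, we obtain
$$2D-\nu\ge R_N(G-\nu)-2Nc'G.$$
Since $2Nc'=\delta_h(R_N-1)$, this gives $(1-\delta_h)G\le\Phi_K$. Finally, $\delta_h<1/39$ is equivalent to $41h^2-51h+16>0$, which holds because the discriminant is negative.

**Proof of (iii).** For $h\ge1$, use (i) and $R_N/N\to h(4-h^2)/2$. Let $h<1$. Dropping $n_k$ and $F_k$ in Lemma A.2(i) and using (10) gives
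$$W_K-\nu\le\frac{2D-\nu}{1+Nh(2-h)}.$$
We prove the matching lower bound with Lemma A.3. By scaling, assume $h\sigma/\sqrt b=1$, so that $\nu=1/(1-\beta^2)$.

The reference path has three components. The third perturbs the stationary behavior of SGD on $\frac12\|x\|^2$ and produces the excess gradient. The first two separate different times and different branches, which makes the perturbation compatible with smoothness.

*Step 1: Parameters.* Fix $\Omega>0$ and put $P(\ell):=4\ell^2-3+\Omega(h\ell-1)$. Only finitely many integers satisfy $P(\ell)<1$. Since $\beta>0$, we can choose $\Gamma>0$ such that
$$P(\ell)+\Gamma\ge1\quad\text{and}\quad P(\ell)+\beta^\ell\Gamma\ge1\qquad(\ell\in\mathbb Z).\tag{15}$$
Choose an integer $M\ge3$ and a sequence $(y_n)_{n\ge1}$ that vanishes at $n=1$ and for $n\ge M$, such that
$$\sum_n\dot y_n^2=1,\qquad\sum_ny_n^2\ge8\Gamma,\qquad\text{where }\dot y_n:=\frac{y_n-y_{n+1}}h.$$
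A multiple of $[\min\{n-1,M-n\}]_+$ works for large $M$.

Define $\psi_1:=\Gamma$, $\psi_M:=-(\Gamma+\Omega)\beta^{1-M}$, and $\psi_n:=0$ otherwise. Then
$$\Theta_m:=-\sum_{n>m}\beta^{n-1}\psi_n=\begin{cases}\Omega,&m=0,\\ \Gamma+\Omega,&1\le m<M,\\ 0,&m\ge M.\end{cases}$$
For $\eta\in(0,1]$, let $r_1:=1$ and $r_{n+1}:=\beta r_n+h\eta\psi_n$. Thus
$$r_n=\beta^{n-1}+\eta h\sum_{l<n}\beta^{n-1-l}\psi_l,$$
and $(r_n)$ is square summable. Below, the constants in $O(\cdot)$ do not depend on $\eta,N,i,j,t$.

*Step 2: The path.* Work in $\mathbb R\oplus\ell^2(\mathbb Z_{\le N})\oplus\ell^2(\mathbb Z_{\le N})$. For $m\ge1$, let $\mathcal H_m$ be spanned by the two coordinates with index $m$. Let $\mathcal H_0$ contain all remaining coordinates. For a sequence $y$, let $y^{[k]}$ have $m$-th coordinate $y_{k-m+1}$ if $m\le k$, and $0$ otherwise. Define $x_k$ and $g_k$ by the following components, and let $v_k$ be the sum of the last column.

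| Component | $x_k$ | $g_k$ | $v_k$ |
|---|---|---|---|
| 1 | $-4\sqrt\eta\,k$ | $4\sqrt\eta/h$ | $-16\eta k/h$ |
| 2 | $\sqrt\eta\,y^{[k]}$ | $\sqrt\eta\,\dot y^{[k]}$ | $0$ |
| 3 | $r^{[k]}$ | $(r-\eta\psi)^{[k]}$ | $-\eta h\Omega k$ |

Condition (a) follows from the recursions, together with $y_1=0$ and $r_1=1$.

*Step 3: Condition (b).* The quantity $I^t_{ij}$ is additive over the three components. Put $\ell:=i-j$. The first component contributes $4\eta\ell^2$.

For the second, use the remark after Lemma A.3, and let $\rho$ be the distance between the two points after the move. Both gradients have norm $\sqrt\eta$. By (6), the contribution is at least
$$\tfrac14\rho^2-\sqrt\eta\,\rho-\eta\ge\tfrac18\rho^2-3\eta.$$
If $j-t\ge M$, all of $y^{[j]}$ has been moved, so $\rho^2\ge8\Gamma\eta$.

In the third component, $q_k=\eta\psi^{[k]}$, $p_k=(r-\eta\psi/2)^{[k]}$, and $\chi_i-\chi_j=\eta h\Omega\ell$. Also, $r_n-\eta\psi_n/2=\beta^{n-1}+O(\eta)$ uniformly in $n$. The contribution is therefore
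$$\eta h\Omega\ell+\eta\sum_{n\ge1}\psi_n\beta^{n-1}-\eta\sum_{n>j-t}\psi_n\beta^{n+\ell-1}+O(\eta^2).$$
Adding the three contributions gives
$$\frac{I^t_{ij}}\eta\ge P(\ell)+\beta^\ell\Theta_{j-t}+\Gamma\,\mathbf 1_{\{j-t\ge M\}}-O(\eta).$$
If $j>t$, the right side is at least $1-O(\eta)$ by (15). If $j=t<i$, the same holds because $\ell\ge1$ and $\beta^\ell\ge1-h\ell$. If $i=j=t$, then $I^t_{ij}=0$. Thus (b) holds for all $\eta\le\eta_0$, where $\eta_0>0$ does not depend on $N$.

*Step 4: Conclusion.* Summing geometric series gives $\sum_n\beta^{n-1}r_n=\nu-\eta\Omega\beta/(1+\beta)$. Hence
$$\sum_n\beta^{n-1}(r_n-\eta\psi_n)=\nu+\frac{\eta\Omega}{2-h}.$$
Since $\sum_n\beta^{2n-2}=\nu$, it follows that
$$\nu+\frac{2\eta\Omega}{2-h}\le\|g_k\|^2\le\nu+2c''\eta$$
for a constant $c''$ independent of $\eta$, $k$, and $N$. Condition (c) holds with
$$\eta:=\frac{D-\nu/2}{N(h\Omega+16/h)+c''},$$
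and this value is at most $\eta_0$ for large $N$. Lemma A.3 yields
$$\liminf_{K\to\infty}K(W_K-\nu)\ge\frac{(2D-\nu)\,\Omega}{(2-h)(h\Omega+16/h)}.$$
Let $\Omega\to\infty$. ∎

### A.3 Proof of Theorem 3.2

Part (i) follows by solving the inequalities of Theorem 3.1 for $K$. For part (ii), put
$$\omega_k:=h_k(2-h_k)\in(0,1],\qquad \nu_k:=\frac{h_k\sigma^2}{(2-h_k)b}.$$
Then $e_k=\omega_k(\epsilon^2-\nu_k)$ and $(\nu_k)$ is nonincreasing. The indices $k<K$ with $e_k<0$ are therefore those with $k<k_0$, for some $k_0\in[0:K]$.

**Proof of (3).** Suppose that $\mathcal K_\epsilon(b)>K$. Then some instance has $G_k>\epsilon^2$ for all $k<K$. We show that $\Psi_K\le D+\epsilon\sqrt{Q_K}$.

Put $\hat e_k:=e_k+\omega_k(G_k-\epsilon^2)$. The descent lemma gives $\mathbb E[f(x_k)-f(x_{k+1})]\ge\hat e_k/2$. Hence $\Psi_K\le D+Q_K/4$, which settles the case $Q_K\le4\epsilon^2$.

Otherwise, put $\delta:=2\epsilon/\sqrt{Q_K}\in(0,1)$ and $\lambda:=1-\delta$, and define
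$$f_\lambda(x):=\min_y\Big\{f(y)+\frac1{2\lambda}\|x-y\|^2\Big\}.$$
The lower quadratic bound on $f$ gives $f_\star\le f_\lambda\le f\le f_\lambda+\frac1{2\delta}\|\nabla f\|^2$. Let $y$ be the minimizer for $x$, and put $\bar g:=\nabla f(y)=(x-y)/\lambda$ and $g:=\nabla f(x)$. Testing with $y+s/(1+\lambda)$ gives
$$f_\lambda(x+s)\le f_\lambda(x)+\langle\bar g,s\rangle+\frac{\|s\|^2}{2(1+\lambda)}.$$
Smoothness gives $\|g-\bar g\|\le\lambda\|\bar g\|$, and so
$$2\langle g,\bar g\rangle\ge\|g\|^2+(1-\lambda^2)\|\bar g\|^2\ge\frac{2\|g\|^2}{1+\lambda}.$$
Consequently,
$$\mathbb E[f_\lambda(x_k)-f_\lambda(x_{k+1})]\ge c\,\hat e_k,\qquad c:=\frac1{2(1+\lambda)}\in\Big[\frac14,\frac{1+\delta}4\Big].$$
Using the potential $f_\lambda$ up to time $j$ and $f$ afterwards, we obtain
$$D\ge c\sum_{k<j}\hat e_k+\frac12\sum_{j\le k<K}\hat e_k-\frac{G_j}{2\delta}\mathbf 1_{\{j<K\}}.\tag{16}$$

If $\sum_{k_0\le k<K}\omega_k<2/\delta$, take $j=K$. Otherwise, let $J$ be the shortest interval of indices starting at $k_0$ with $\sum_{k\in J}\omega_k\ge2/\delta$, and let $j$ minimize $G_k$ over $J$. In both cases, $\sum_{k_0\le k<j}\omega_k<2/\delta$. The terms of (16) involving $e_k$ thus sum to at least
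$$\Psi_K-\frac{\delta Q_K}4-\frac{\epsilon^2}{2\delta}.$$
The terms involving $G_k-\epsilon^2$ are nonnegative, and when $j<K$ they sum to at least $(G_j-\epsilon^2)/(2\delta)$. Therefore,
$$D\ge\Psi_K-\frac{\delta Q_K}4-\frac{\epsilon^2}\delta=\Psi_K-\epsilon\sqrt{Q_K}.$$

**Proof of (4).** Put
$$l_k:=\sqrt{[-e_k]_+},\qquad \Lambda_k:=[\epsilon^2-\nu_k]_+,\qquad \Lambda_{-1}:=0,\qquad \rho_j:=\sqrt{\Lambda_j-\Lambda_{j-1}}.$$
We construct a reference path on a separable $1$-smooth function. Each of its one-dimensional terms vanishes at zero, and there are three kinds.

- Each $\mathcal H_m$, $m\in[0:N]$, has a coordinate carrying $y^2/2$. The one in $\mathcal H_0$ starts at $\epsilon$, and the others start at $0$.
- Each $\mathcal H_{k+1}$ has a second coordinate, starting at $0$, whose term has derivative $[\min\{y,l_k-y\}]_+$.
- For each $j\in[0:N]$, $\mathcal H_0$ has a coordinate whose term has derivative $-\min\{[y]_+,\rho_j\}$. It starts at $\rho_j\prod_{k<j}(1+h_k)^{-1}$.

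Run $x_{k+1}=x_k-h_kg_k-\zeta_k$ with
$$-\zeta_k:=\Big(\sqrt{h_k^2\sigma^2/b-l_k^2},\ l_k\Big)\in\mathcal H_{k+1}.$$
Condition (a) of Lemma A.3 holds. For (b), note that
$$I^t_{ij}=I(\mathbf x_i,\mathbf x_j)+\langle q_j,p_i-\Pi_tp_i\rangle.$$
The first term is nonnegative by Lemma A.1. The second is nonnegative because $q=0$ on coordinates of the first kind, while $p,q\ge0$ on those of the second kind.

The squared gradient norm $Y_k$ on coordinates of the first kind satisfies $Y_0=\epsilon^2$ and
$$Y_{k+1}=(1-\omega_k)Y_k+\omega_k\min\{\epsilon^2,\nu_k\}.$$
By induction, $Y_k\ge\min\{\epsilon^2,\nu_k\}$. The $j$-th coordinate of the third kind has derivative $-\rho_j$ from time $j$ onward. Hence $\|g_k\|^2\ge Y_k+\Lambda_k\ge\epsilon^2$.

For (c), we have $v_0\le\epsilon^2/2$. The contributions to $-v_k+\frac12\|g_k\|^2$ are as follows:

- the first kind contributes $0$;
- the second kind contributes $-\frac14\sum_{i<k}l_i^2$;
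- the $j$-th coordinate of the third kind contributes at most $\rho_j^2(1+\sum_{j\le i<k}h_i)$.

Therefore,
$$v_0-v_k+\tfrac12\|g_k\|^2\le\tfrac32\epsilon^2+\sum_{i<k}\big(h_i\Lambda_i-\tfrac14l_i^2\big)\le\tfrac32\epsilon^2+\big[\Psi_K+\tfrac12\epsilon^2S_K\big]_+.$$
The last step uses $h_i\Lambda_i\le\frac12[e_i]_++\frac12h_i^2\epsilon^2$ and the fact that all negative summands come first. Lemma A.3 gives $W_K\ge\epsilon^2$. The hypothesis of (4) remains true for a slightly larger $\epsilon$, so in fact $W_K>\epsilon^2$. ∎

### A.4 Proof of Theorems 3.3 and 3.4

**(Constant).** By (2), $R_N=rN+O(1)$, where $r=h(4-h^2)/2$ for $h\ge1$ and $r=h(4-h)/2$ for $h<1$. Put $\vartheta:=C_2/(b\epsilon^2)$. Uniformly over $\vartheta\in(0,1)$,
$$K(b,\epsilon)\sim\frac{2D}{r\epsilon^2(1-\vartheta)},\qquad b\,K(b,\epsilon)\sim\frac{2DC_2}{r\epsilon^4\,\vartheta(1-\vartheta)}.$$
The last expression is uniquely minimized at $\vartheta=1/2$, which integer batch sizes approach as $\epsilon\to0$. Theorem 3.2(i) now gives all the claims for $h\ge1$, and the bounds on $\mathcal N_\epsilon(b^\star)$ for $h<1$.

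For $h<1$, these bounds show that every limit point of $\vartheta$ at $b=b^\star$ satisfies $4\vartheta(1-\vartheta)\ge(38/39)^2$. This implies $1.6<1/\vartheta<2.6$, and hence $\mathcal K_\epsilon(b^\star)=\Theta(\epsilon^{-2})$.

**(Decay): common part.** We have $h_k\le A(k+1)^{-a}$ and $h_k\sim Ak^{-a}$. Put
$$H_K:=\sum_{k<K}h_k,\qquad m:=\Big\lceil\Big(\frac D{A\epsilon^2}\Big)^{\frac1{1-a}}\Big\rceil,\qquad y_\epsilon:=\frac{\sigma^2S_m}{4Db}.$$
The definition of $\Psi_K$ gives
$$\Psi_K+\tfrac12\epsilon^2S_K=\epsilon^2H_K-\frac{\sigma^2S_K}{4b}-\frac14\sum_{k<K}\min\Big\{\omega_k\epsilon^2,\frac{h_k^2\sigma^2}b\Big\}.\tag{17}$$
Consider any sequence of pairs $(\epsilon,b)$ with $\epsilon\to0$ and $y_\epsilon\to y\in[0,\infty]$.

First suppose that $y<\infty$, and let $K=\lceil\tau m\rceil$ with $\tau>0$ fixed. Then $\epsilon^2H_K\to D\tau^{1-a}/(1-a)$, $\epsilon^2S_K\to0$, and $Q_K\le\sigma^2S_K/b=O(1)$. We claim that
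$$\frac{\Psi_K}D\to\begin{cases}\displaystyle\int_0^\tau\varsigma\big(t^{-a}-2(1-2a)y\,t^{-2a}\big)\,dt&\text{(Decay 1)},\\[8pt] \dfrac{\tau^{1-a}}{1-a}-y&\text{(Decay 2, 3)},\end{cases}\tag{18}$$
where $\varsigma(x):=\max\{x,x/2\}$.

For (Decay 1), write $\Psi_K=\sum_{k<K}\varsigma(e_k/2)$ and note that $S_m\sim A^2m^{1-2a}/(1-2a)$. The function $t\mapsto m\,e_{\lfloor tm\rfloor}/(2D)$ converges pointwise to $t^{-a}-2(1-2a)yt^{-2a}$. Its absolute value is bounded by a multiple of $t^{-a}+t^{-2a}$, so dominated convergence applies.

For (Decay 2) and (Decay 3), $S_{\lceil cm\rceil}/S_m\to1$ for every $c>0$. For $c<\tau$, the last sum in (17) is at most
$$2\epsilon^2H_{\lceil cm\rceil}+\frac{\sigma^2}b\big(S_K-S_{\lceil cm\rceil}\big)\to\frac{2Dc^{1-a}}{1-a}.$$
Since $c$ is arbitrary, that sum tends to zero. This proves (18).

The limit in (18) equals $1$ at a unique $\tau=\tau(y)>0$. It is less than $1$ before this point and greater than $1$ after it. By (3) and (4),
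$$\mathcal K_\epsilon(b)/m\to\tau(y).\tag{19}$$

Now suppose that $y=\infty$, and let $K=\lceil c\,y_\epsilon m\rceil$ with $c>0$ fixed. Eventually $K\ge m$, and (17) is at most $O(y_\epsilon^{1-a})-Dy_\epsilon<0$. By (4), $\mathcal K_\epsilon(b)/(y_\epsilon m)\to\infty$. Combining the two cases gives
$$\frac{4D}{\sigma^2mS_m}\,\mathcal N_\epsilon(b)=\frac{\mathcal K_\epsilon(b)}{y_\epsilon m}\to\begin{cases}\tau(y)/y,&0<y<\infty,\\ \infty,&y\in\{0,\infty\}.\end{cases}\tag{20}$$

For (Decay 1) and (Decay 2), $S_m\to\infty$, so every $y\in(0,\infty)$ is attained as a limit with integer batch sizes. We show next that $\tau(y)/y$ has a unique minimizer. By (20) and the compactness of $[0,\infty]$, the value of $y_\epsilon$ at $b=b^\star$ must converge to it.

**(Decay 1).** Put $\tau=\tau(y)$ and $z:=2(1-2a)y\tau^{-a}$. The integrand in (18) changes sign at $t=\tau z^{1/a}$, so $0<z<1$. Evaluating the integral gives $\tau^{1-a}\varphi(z)/z=1$, where
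$$\varphi(z):=\frac z{1-a}-\frac{z^2}{1-2a}+\frac{a\,z^{1/a}}{2(1-a)(1-2a)}.$$
Hence $\tau(y)/y=2(1-2a)/\varphi(z)$. Conversely, each $z\in(0,1)$ with $\varphi(z)>0$ arises from exactly one $y$.

The function $2(1-a)(1-2a)\varphi'$ is the left side of (5). It is convex, is positive at $0$, and equals $-1$ at $1$. It therefore has a unique root $z_a$ in $(0,1)$, which is the unique maximizer of $\varphi$ there. The identity $\varphi(z)-az\varphi'(z)=z(1-z)$ gives $\varphi(z_a)=z_a(1-z_a)$, and thus $\tau^{1-a}=1/(1-z_a)$. Since $mS_m\sim D^2/((1-2a)\epsilon^4)$, formulas (19) and (20) give the two complexities. Their quotient gives $b^\star$.

**(Decay 2).** Here $\tau(y)=(1+y)^2/4$, so $\tau(y)/y$ is uniquely minimized at $y=1$, where $\tau=1$. The claims follow from $m\sim D^2/(A^2\epsilon^4)$ and $S_m\sim A^2\log m\sim4A^2\log(1/\epsilon)$.

**(Decay 3).** For fixed $b$, we have $y=\kappa/b$. Formula (19) gives
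$$\mathcal K_\epsilon(b)\sim m\,\{(1-a)(1+\kappa/b)\}^{1/(1-a)}.$$
If $b\to\infty$, then $y=0$, so (20) shows that $b^\star$ stays bounded. For small $\epsilon$, it is therefore an integer minimizer of $b(1+\kappa/b)^{1/(1-a)}$. This function decreases for $b<a\kappa/(1-a)$ and increases afterwards, which completes the proof. ∎
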